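# Higher-order conditioners and a sharp growth condition for abstract descent methods on convex functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Balhag and Jourani study an abstract inertial descent scheme for a smooth inf-compact convex function, assuming that an associated conditioner is concave. We replace that conditioner by the radius $\mu_{f,n}(t)$ of the largest $n$-dimensional ball on which $f-\min f\le t$. Let $f$ be lower semicontinuous and convex on a Banach space, and suppose that $\int_0\mu_{f,n}(t)\,dt/t$ converges for one $n$, near one minimizer. We prove that every sequence of the scheme, with summable errors, has finite length and converges in norm. The limit is a minimizer if the step parameters are not summable. No Kurdyka-Łojasiewicz inequality is needed. The result covers, for instance, every $\mathcal C^2$ convex function on a Hilbert space whose Hessian is Fredholm at one minimizer. The condition is exact in the following sense: an even convex lower bound forces convergence for all convex functions above it, with two free real variables added, if and only if it satisfies the condition for some $n$.

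**Keywords:** Conditioner, Bernstein width, Kurdyka-Łojasiewicz inequality, Convex minimization, Inexact descent methods, Finite length.

**Mathematics Subject Classification:** 90C25, 65K05, 52A05, 41A46

## 1 Introduction

Abstract descent schemes derive the convergence of an algorithm from a sufficient decrease condition, a relative error condition and the Kurdyka-Łojasiewicz (KL) inequality [1, 3, 13, 15, 17]. Convexity does not imply this inequality, even in the plane [7]. One therefore looks for conditions on the growth of the objective. For a convex function $f$ with $\min f=0$ and solution set $S$, growth is usually measured by the conditioner
$$\mu_f(t)=\sup\{d(x,S):\ f(x)\le t\}.$$
In a Hilbert space, $\int_0\mu_f(t)\,dt/t<\infty$ implies the KL inequality [7, Section 4]; see also [8].

Balhag and Jourani [5] base the analysis of an inertial scheme on the conditioner of
$$H(u,v)=f(u)+\tfrac12\|u-v\|^2 .$$
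We use their scheme in a Banach space $X$, with subgradients in place of gradients. Put $\ell_k=\|x_k-x_{k-1}\|$. We call $(x_k)_{k\ge0}$ a *descent sequence* of $f$ if there are $\gamma>0$ and, for $k\ge1$, points $z_k\in X\times X$, subgradients $w_k\in\partial H(z_k)$ and numbers $a_k,c_k>0$, $b_k,\varepsilon_k\ge0$ such that:

$(H_1)$ $\quad a_k\ell_{k+1}^2+b_k\ell_k^2\le H(z_k)-H(z_{k+1})$;

$(H_2)$ $\quad c_k\|w_k\|\le \ell_{k+1}+\ell_k+\varepsilon_k$;

$(H_3)$ $\quad \|z_k-(x,x)\|\le\gamma(\|x_k-x\|+\|x_{k-1}-x\|)$ for all $x\in X$;

$(H_4)$ $\quad \alpha:=\inf_k a_kc_k>0$ and $\sum_k\varepsilon_k<\infty$.

We write $\beta:=\inf_k b_kc_k$. Theorem 4.8 of [5] assumes that $X$ is a Hilbert space, that $f$ is $\mathcal C^1$ and inf-compact, that $\beta>0$ and $\inf c_k>0$, and that $\mu_H$ is concave on an interval $]0,r[$ containing the initial value. It asserts finite length, convergence to a minimizer $x_\infty$, and
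$$\|x_k-x_\infty\|\le \frac{3}{\min(\alpha,\beta)}\,\mu_H(H(z_k)).\tag{1}$$
A continuous inf-compact function can only exist in finite dimension, so this statement is finite-dimensional.

Without the KL inequality, finite length in finite dimension is known for gradient curves, proximal sequences and proximal gradient sequences, because they are self-contracted [6, 11, 16, 20]. In infinite dimension, even gradient curves of convex functions may fail to converge in norm [4]. The standard tools there are the integral condition above and the Łojasiewicz-Simon inequality, which is classically derived from analyticity and a Fredholm Hessian [10, 19].

We ask which growth conditions force all descent sequences of a convex function to converge in a space of arbitrary dimension. The answer is that finitely many directions may be arbitrarily flat, and they may vary with the level. Let $\mu_{f,n}(t;\bar x,R)$ be the supremum of the radii of the $n$-dimensional balls contained in $[f\le t]\cap B(\bar x,R)$. Consider the condition
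$$\int_0^1\frac{\mu_{f,n}(t;\bar x,R)}{t}\,dt<\infty\quad\text{for some }\bar x\in S\text{ and some }R\in\,]0,\infty[.\tag{$D_n$}$$
For lower semicontinuous convex functions attaining their minimum on a Banach space, we prove the following.

- **Sufficiency (Theorem 4.3).** If $(D_n)$ holds for some $n$, every descent sequence has finite length. Its limit is a minimizer if $\sum c_k=\infty$. Smoothness, inf-compactness, concavity of $\mu_H$ and $\beta>0$ are not required.
- **Necessity (Theorem 4.7).** If an even convex function $g$ fails $(D_n)$ for every $n$, then some convex $f(\xi,y)\ge g(y)$ on $\mathbb R^2\times X$ has a bounded descent sequence which does not converge, even weakly.

The setting of [5] is the degenerate case $n>\dim X$, in which the integrand vanishes. In infinite dimension we obtain a convex counterpart of the Łojasiewicz-Simon convergence theorem, with no analyticity (Corollary 4.4).

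We use no result of [5]. Its proof of (1) relies on the identity $\mu_f'(f(x))\|\nabla f(x)\|=1$, which already fails for $x_1^2+4x_2^2$. We recover (1) for exact sequences with a much larger constant depending on $n$. Example 4.8 shows that the constant in (1) is incorrect and that a dependence on $n$ is unavoidable.

Several ideas come from earlier work. The radii above are a variant of Bernstein widths [18]. The integral potential in Lemma 3.3 descends from the mean width argument of [11, 16]. Induction on the dimension is used for self-contracted curves in [20], and a separation of wide and narrow directions is used in [2]. Our counterexample combines a helix of small pitch, as in [12], with convex interpolation in the spirit of [7, 9].

Section 2 fixes the notation. Section 3 studies the functions $\mu_{f,n}$ and proves the inequality which takes the place of the KL inequality. Section 4 treats convergence, complexity and optimality.

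## 2 Notation and preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $\mathbb B$, and $B(x,R)=x+R\mathbb B$. Products carry the $\ell^2$-sum of the norms, and $|\cdot|$ is the Euclidean norm. Every objective $f:X\to[0,+\infty]$ is lower semicontinuous and convex, with $S=[f=0]\neq\emptyset$. The function $H$ then has the same properties, with solution set $S_H=\{(x,x):x\in S\}$.

An *$n$-ball of radius $\rho$* is a set $x+\rho(\mathbb B\cap V)$, where $V$ is an $n$-dimensional subspace. For a nonempty convex set $C$ and $n\ge1$, we denote by $\rho_n(C)$ the supremum of the radii of the $n$-balls contained in $C$. We set $\rho_n(C)=0$ if there are none. This number is nonincreasing in $n$, monotone and positively homogeneous in $C$, and $2\rho_1(C)=\operatorname{diam}C$.

We need two classical facts. First, by Auerbach's lemma, an $n$-dimensional subspace $V$ has a basis of unit vectors $e_i$ whose coordinate functionals extend to norm-one functionals $e_i^*$ on $X$. The map $Tz=(e_i^*(z))_i\in\mathbb R^n$ and the projection $Pz=\sum_i e_i^*(z)e_i$ onto $V$ satisfy
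$$\|Pz\|\le\sqrt n\,|Tz|\le n\|z\|.\tag{2}$$
Second, if $U,V$ are finite-dimensional subspaces with $\dim V>\dim U$, some unit vector $v\in V$ satisfies $d(v,U)=1$ [14, Lemma IV.2.3].

## 3 Higher-order conditioners

### 3.1 Definition and first properties

For $\bar x\in S$ and $R\in\,]0,\infty]$, the *conditioner of order $n$* is
$$\mu_{f,n}(t;\bar x,R)=\rho_n\big([f\le t]\cap B(\bar x,R)\big).$$
We write $\mu_{f,n}(t)$ when $R=\infty$.

**Proposition 3.1** *Let $\mu(t)=\mu_{f,n}(t;\bar x,R)$.*

1. *The function $\mu$ is nondecreasing and $\mu(t)/t$ is nonincreasing. Hence, for $r>0$,*
$$\sum_{j\ge0}\mu(2^{-j}r)\le2\int_0^r\frac{\mu(t)}t\,dt,\qquad \int_0^1\frac{\mu(t)}t\,dt\le\ln4\sum_{j\ge0}\mu(4^{-j}).$$
2. *If $(D_n)$ holds, its integral converges for all $\bar x\in S$ and all finite $R$. Moreover, $\frac1R\int_0^r\mu_{f,n}(t;\bar x,R)\frac{dt}t\to0$ as $R\to\infty$, for every $r>0$.*
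3. *With $\bar z=(\bar x,\bar x)$, one has $\mu_{H,n}(t;\bar z,R)\le3\max\{\mu(t),\sqrt{2t}\}$. In particular, $H$ inherits $(D_n)$ from $f$.*

**Proof.** The homothety of centre $\bar x$ and ratio $\lambda\in\,]0,1]$ maps $[f\le t]$ into $[f\le\lambda t]$. Therefore
$$\lambda\,\mu_{f,n}(t;\bar x,R)\le\mu_{f,n}(\lambda t;\bar x,\lambda R).\tag{3}$$

1. The monotonicity of $\mu$ is clear, and that of $\mu(t)/t$ follows from (3). The two inequalities follow by splitting the integrals at the points $2^{-j}r$ and $4^{-j}$, respectively.

2. Suppose the integral converges for $(\bar x,R')$. For $R\ge R'$, relation (3) gives
$$\frac1R\int_0^r\mu_{f,n}(t;\bar x,R)\frac{dt}t\le\frac1{R'}\int_0^{rR'/R}\mu_{f,n}(t;\bar x,R')\frac{dt}t.$$
The right side is finite and tends to $0$ as $R\to\infty$. Any ball about another minimizer lies in a ball about $\bar x$, so the same holds for every centre in $S$.

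3. Take an $n$-ball of radius $\rho>3\sqrt{2t}$ in $[H\le t]\cap B(\bar z,R)$, and a unit vector $(a,b)$ parallel to it. Since $\|u-v\|\le\sqrt{2t}$ on the ball, $\|a-b\|\le\sqrt{2t}/\rho\le1/3$. Then $1\le\|a\|+\|b\|\le2\|a\|+1/3$, so $\|a\|\ge1/3$. Thus the projection of the ball on the first factor contains an $n$-ball of radius $\rho/3$. This projection lies in $[f\le t]\cap B(\bar x,R)$. ⊠

**Proposition 3.2** *Condition $(D_n)$ holds in each of the following cases.*

1. *$\dim X<n$.*
2. *$\dim S<n$ and $\int_0^r\mu_f(t)\,dt/t<\infty$ for some $r>0$.*
3. *$f=f_1+f_2$ with $f_1,f_2$ convex and $f_1$ finite on a ball $B(\bar x,R)$, $\bar x\in S$. In addition, there are $\sigma,p>0$ and a subspace $Y$ of codimension less than $n$ such that*
$$f_1(x+h)+f_1(x-h)-2f_1(x)\ge\sigma\|h\|^p\quad\text{whenever } h\in Y,\ x\pm h\in B(\bar x,R).$$

**Proof.** In the first case $\mu_{f,n}=0$. For the other two, consider an $n$-ball in $[f\le t]\cap B(\bar x,R)$ with centre $x$, radius $\rho$ and direction $V$.

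In the second case, let $U$ be the direction of the affine hull of $S$. Choose a unit vector $v\in V$ with $d(v,U)=1$. Then $2\rho\le d(x+\rho v,S)+d(x-\rho v,S)\le2\mu_f(t)$.

In the third case, choose $h\in V\cap Y$ with $\|h\|=\rho$. Then $\sigma\rho^p\le f(x+h)+f(x-h)-2f(x)\le2t$. ⊠

Condition $(D_n)$ does not imply the KL inequality. If $\phi$ is the planar counterexample of [7], then $\phi(\xi)+\|y\|^2$ on $\mathbb R^2\times\ell^2$ satisfies $(D_3)$ and is not a KL function. In the other direction, $(D_n)$ forces $\dim S<n$. So it contains the criterion of [7] only for finite-dimensional solution sets.

### 3.2 An inequality for nested convex sets

We begin with a lemma on affine functions.

**Lemma 3.3** *For every integer $n\ge0$ and every $\eta>0$ there is $K_n(\eta)\ge1$ with the following property. Let $\lambda_1,\dots,\lambda_N$ be affine functions on $\mathbb R^n$ with gradients $g_k$. Let $|p_k|\le1$, $\delta_k\ge0$ and $h_k=\lambda_k(p_k)-\delta_k$. Suppose that*
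$$\lambda_j(p_k)\le h_k\quad(j>k),\qquad \lambda_j(p_k)\le h_k+E\quad(\text{all }j,k).\tag{4}$$
*Then*
$$\sum_{k=1}^N\delta_k\le\eta\sum_{k=1}^{N-1}|g_{k+1}-g_k|+K_n(\eta)E.$$

**Proof.** If $n=0$, then $\delta_k\le\lambda_k-\lambda_{k+1}$ for $k<N$ and $\delta_N\le\lambda_N-\lambda_1+E$. So $K_0=1$ works.

Let $n\ge1$, and put $K=K_{n-1}(\eta/4)$ and $\theta=\eta/(8K)$. For an interval of indices $I=[a,b]$, set
$$\delta_I=\sum_{k\in I}\delta_k,\qquad L_I=\sum_{k=a}^{b-1}|g_{k+1}-g_k|,\qquad E_I=\max_{j,k\in I}\big(\lambda_j(p_k)-h_k\big).$$
Note that $\delta_k\le E_I\le E$ for $k\in I$.

*Step 1. If the points $p_k$, $k\in I$, all lie within distance $\theta$ of an affine hyperplane $\Pi$, then*
$$\delta_I\le\tfrac\eta2L_I+KE_I.\tag{5}$$
Let $p'_k$ be the orthogonal projection of $p_k$ on $\Pi$. It lies in the unit ball of $\Pi$ centred at the projection of $0$. Put $s_k=L_{[k,b]}$ and $\lambda'_k=\lambda_k|_\Pi+\theta s_k$. Since $|g_j-g_k|\le|s_j-s_k|$,
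$$(\lambda'_j-\lambda'_k)(p'_k)\le(\lambda_j-\lambda_k)(p_k)+\theta|s_j-s_k|+\theta(s_j-s_k).$$
The sum of the last two terms is zero for $j>k$, and it never exceeds $2\theta L_I$. Hence $(\lambda'_k,p'_k,\delta_k)_{k\in I}$ satisfies (4) in dimension $n-1$, with $E_I+2\theta L_I$ in place of $E$. By induction, $\delta_I\le\frac\eta4L_I+K(E_I+2\theta L_I)$, which is (5).

*Step 2. Blocks.* Starting from the left, cut $[1,N]$ into consecutive intervals, called blocks, each as short as possible subject to violating (5). There may be a remainder, which satisfies (5). Singletons satisfy (5), and deleting the last index of a block restores (5). So every block satisfies
$$\delta_I\le\tfrac\eta2L_I+(K+1)E_I.$$
Call a block *heavy* if $(K+1)E_I>\frac\eta2L_I$. The other blocks satisfy $\delta_I\le\eta L_I$. Consequently
$$\sum_k\delta_k\le\eta L_{[1,N]}+KE+(K+1)\sum_{I\text{ heavy}}E_I.\tag{6}$$

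*Step 3. The potential.* Let $\Lambda=\max_j\lambda_j$ and $\phi_k=\max\{\Lambda-E,\lambda_k,\dots,\lambda_N\}$. These convex functions decrease from $\phi_1=\Lambda$ to $\phi_{N+1}=\Lambda-E$.

Let $I=[a,b]$ be heavy. By (4), $\phi_{b+1}(p_i)\le h_i$ for all $i\in I$. Choose $j,k\in I$ with $\lambda_j(p_k)-h_k=E_I$. The concave function $\psi=\lambda_j-\phi_{b+1}$ satisfies $\psi\le\phi_a-\phi_{b+1}$ and $\psi(p_k)\ge E_I$. For $i\in I$,
$$\psi(p_i)\ge(\lambda_j-\lambda_i)(p_i)\ge(\lambda_j-\lambda_i)(p_j)-2L_I\ge-E_I-2L_I\ge-AE_I,$$
where $A=1+4(K+1)/\eta$. Let $Q=\operatorname{co}\{p_i:i\in I\}$ and $\tau=1/(2+2A)$. By concavity, $\psi\ge E_I/2$ on $(1-\tau)p_k+\tau Q$.

Since $I$ violates (5), Step 1 allows us to choose successively $n+1$ points $p_i$, $i\in I$, each at distance more than $\theta$ from the affine hull of the preceding ones. So $\operatorname{vol}Q\ge\theta^n/n!$. With $B^n$ the Euclidean unit ball, we get
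$$\int_{B^n}(\phi_a-\phi_{b+1})\ge\frac{(\tau\theta)^n}{2\,n!}\,E_I.$$
The left sides add up to at most $E\operatorname{vol}B^n$. Inserting this in (6) completes the induction. ⊠

The next lemma says that a convex set which contains a large $n$-ball, and only small $(n+1)$-balls, is almost a graph.

**Lemma 3.4** *Let $C\subset X$ be convex and contain an $n$-ball of radius $\rho$ with direction $V$. Let $P$ be as in (2), and suppose that $\nu:=4(n+1)\rho_{n+1}(C)<\rho$. Then*
$$\|y-y'\|\le2\|P(y-y')\|+\nu\qquad\text{for all }y,y'\in C.$$

**Proof.** The symmetric convex set $C-C$ contains $z=y-y'$ and $\rho(\mathbb B\cap V)$. It therefore contains
$$w=\frac{z-Pz}{1+\|Pz\|/\rho}\in\ker P .$$
Thus $C$ contains a translate of the segment $[0,w]$. Averaging this segment with the given ball, we see that $C$ contains a translate of $\frac\rho2(\mathbb B\cap V)+\frac14[-w,w]$.

For $v\in V$ and $s\in\mathbb R$, (2) gives $\|v\|\le n\|v+sw\|$ and $\|sw\|\le(n+1)\|v+sw\|$. So if $w\ne0$, the set $C$ contains an $(n+1)$-ball of radius $\min(\rho,\|w\|)/(4n+4)$. Since $\nu<\rho$, it follows that $\|w\|\le\nu$. Hence $\|z-Pz\|\le\nu(1+\|Pz\|/\rho)\le\nu+\|Pz\|$. ⊠

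**Theorem 3.5** *For all $n\ge1$ and $\eta>0$ there is a constant $M_n(\eta)$, independent of $X$, with the following property. If $\mathbb B\supset C_1\supset\dots\supset C_{N+1}$ are nonempty convex sets and $y_k\in C_k$ for $1\le k\le N$, then*
$$\sum_{k=1}^Nd(y_k,C_{k+1})\le\eta\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|+M_n(\eta)\Big(1+\sum_{k=1}^N\rho_n(C_k)\Big).\tag{7}$$

**Proof.** For $n=1$, we have $d(y_k,C_{k+1})\le\operatorname{diam}C_k=2\rho_1(C_k)$. Assume (7) for $n$ and every $\eta$. We prove it for $n+1$.

The numbers $\sigma_k=\rho_n(C_k)\le1$ and $\nu_k=4(n+1)\rho_{n+1}(C_k)$ are nonincreasing in $k$. So the disjoint sets
$$I_i=\{k\le N:\ 2^{-i}<\sigma_k\le2^{1-i},\ \nu_k<2^{-i}\},\qquad i\ge1,$$
are intervals. An index lying in none of them satisfies $\sigma_k\le2\nu_k$. Partition $[1,N]$ into the nonempty $I_i$ and singletons. For a piece $J=[a,b]$, put
$$L_J=\sum_{k=a}^{b-1}\|y_{k+1}-y_k\|,\qquad D_J=\max_{k\in J}d(y_k,C_{b+1}).$$
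We claim that, with $A=2nK_n(\eta/(4n))$,
$$\sum_{k\in J}d(y_k,C_{k+1})\le\tfrac\eta2L_J+AD_J+\sum_{k\in J}\nu_k.\tag{8}$$

This is clear for singletons. If $J=I_i$, then $C_b$ contains an $n$-ball of radius $2^{-i}$. Let $P$ and $T$ be the maps of (2) for its direction. The same ball lies in every $C_k$, $k\in J$, so Lemma 3.4 and (2) give
$$d(y_k,C_{k+1})\le2\sqrt n\,\delta_k+\nu_k,\qquad\text{where }\delta_k=d(Ty_k,TC_{k+1}).$$
By separation, choose $p_k\in\mathbb R^n$ with $|p_k|\le1$ and
$$\langle p_k,Tz\rangle\le\langle p_k,Ty_k\rangle-\delta_k\qquad\text{for all }z\in C_{k+1}.$$
The functions $\lambda_k=\langle\cdot,Ty_k\rangle$, $k\in J$, satisfy (4) with $E=\sqrt nD_J$. Indeed, $y_j\in C_{k+1}$ for $j>k$, and every $y_j$, $j\in J$, is within distance $D_J$ of $C_{b+1}\subset C_{k+1}$. Lemma 3.3, applied with $\eta/(4n)$, yields (8).

Now list the pieces in order as $J_1,\dots,J_m$. Let $y'_l$ be a point attaining $D_{J_l}$, let $C'_l=C_{\min J_l}$, and let $C'_{m+1}=C_{N+1}$. Then $y'_l\in C'_l$ and $d(y'_l,C'_{l+1})=D_{J_l}$. Moreover
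$$\sum_{l=1}^m\rho_n(C'_l)\le\sum_{i\ge1}2^{1-i}+2\sum_k\nu_k=2+2\sum_k\nu_k.$$
The polygon $(y'_l)$ is no longer than the polygon $(y_k)$. The induction hypothesis, applied with $\eta/(2A)$, therefore gives
$$A\sum_lD_{J_l}\le\frac\eta2\sum_{k<N}\|y_{k+1}-y_k\|+A\,M_n\Big(\frac{\eta}{2A}\Big)\Big(3+2\sum_k\nu_k\Big).$$
Summing (8) over the pieces proves (7) for $n+1$. ⊠

### 3.3 A substitute for the Kurdyka-Łojasiewicz inequality

A concave desingularizing function serves to bound the sum of the quotients $q_k$ below. We obtain such a bound without one.

**Theorem 3.6** *Let $F\ge0$ be a lower semicontinuous convex function on a Banach space, with $F(\bar z)=0$. Let $w_k\in\partial F(z_k)$ for $k\ge0$, and suppose that $r_k=F(z_k)$ is nonincreasing. Put $q_k=(r_k-r_{k+1})/\|w_k\|$ if $r_k>0$, and $q_k=0$ otherwise. Suppose that, for some $\kappa>0$ and $e\ge0$,*
$$\sum_{k<m}\|z_{k+1}-z_k\|\le e+\kappa\sum_{k<m}q_k\qquad\text{for all }m.\tag{9}$$
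*Let $R\in\,]0,\infty[$ satisfy*
$$R\ge\|z_0-\bar z\|+e,\qquad\int_0^{r_0}\mu_{F,n}(t;\bar z,R)\,\frac{dt}t\le R.$$
*Then $R+\kappa\sum_kq_k\le C_0R$, where $C_0$ depends only on $n$ and $\kappa$. In particular, $\|z_k-\bar z\|\le C_0R$ for all $k$.*

**Proof.** We may assume $\bar z=0$ and $r_0>0$. Put $R_k=R+\kappa\sum_{i<k}q_i$. By (9), $\|z_k\|\le R_k$, so $\hat z_k=z_k/R_k$ lies in $\mathbb B$. Fix $m$ and let $Q=\sum_{k<m}q_k/R_k$.

We have
$$\|\hat z_{k+1}-\hat z_k\|\le\frac{\|z_{k+1}-z_k\|+\kappa q_k}{R_k}.$$
The weights $1/R_k$ are nonincreasing, so summation by parts in (9) gives $\sum_{k<m}(\|z_{k+1}-z_k\|-\kappa q_k)/R_k\le e/R\le1$. Thus
$$\sum_{k<m}\|\hat z_{k+1}-\hat z_k\|\le1+2\kappa Q.\tag{10}$$

For $j\ge0$, let $t_j=2^{-j}r_0$ and $I_j=\{k<m:\ t_{j+1}<r_k\le t_j\}$. If $k\in I_j$ and $F(z)\le t_{j+2}$, the subgradient inequality gives $\|w_k\|\,\|z_k-z\|\ge t_j/4$. Since $\sum_{k\in I_j}(r_k-r_{k+1})\le t_j$, every nonempty $I_j$ satisfies
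$$\sum_{k\in I_j}\frac{q_k}{R_k}\le4\max_{k\in I_j}\frac{d(z_k,[F\le t_{j+2}])}{R_k}.\tag{11}$$

Let $j_1<\dots<j_N$ be the indices of one fixed parity for which $I_j\ne\emptyset$. Let $k_l\in I_{j_l}$ attain the maximum in (11). Set
$$y_l=\hat z_{k_l},\qquad C_l=\mathbb B\cap R_{k_l}^{-1}[F\le t_{j_l}],\qquad C_{N+1}=\{0\}.$$
The sublevel sets are convex and contain $0$, and $R_{k_l}$ is nondecreasing in $l$. Hence the sets $C_l$ are nested, and
$$C_{l+1}\subset R_{k_l}^{-1}[F\le t_{j_l+2}],\qquad C_l\subset R^{-1}\big([F\le t_{j_l}]\cap R\mathbb B\big).$$
By the first inclusion, the right side of (11) for $j=j_l$ is at most $4d(y_l,C_{l+1})$. By the second inclusion and Proposition 3.1, $\sum_l\rho_n(C_l)\le2$.

Apply Theorem 3.5, use (10), and add the two parities. This gives
$$Q\le8\big(\eta(1+2\kappa Q)+3M_n(\eta)\big).$$
With $\eta=1/(32\kappa)$, we obtain $\kappa Q\le\frac12+48\kappa M_n(\eta)$, a bound independent of $m$. Finally,
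$$R_m=R\prod_{k<m}\Big(1+\frac{\kappa q_k}{R_k}\Big)\le R\exp(\kappa Q).$$
⊠

## 4 Convergence analysis of inexact descent methods for convex functions

We first recall two standard instances of $(H_1)$–$(H_4)$ in a Hilbert space.

**Example 4.1 (Heavy ball method)** Let $\nabla f$ be $L$-Lipschitz, $0\le\omega<1$ and $0<s<2(1-\omega)/L$. Consider
$$x_{k+1}=x_k+\omega(x_k-x_{k-1})-s\nabla f(x_k).$$
Take $z_k=(x_k,\ x_k+\sqrt{\omega/s}\,(x_k-x_{k-1}))$, which satisfies $(H_3)$. The descent lemma gives $(H_1)$ with $a_k=(1-\omega)/s-L/2$ and $b_k=0$. Since $s\|\nabla f(x_k)\|\le\ell_{k+1}+\ell_k$, condition $(H_2)$ holds with constant $c_k$ and $\varepsilon_k=0$.

**Example 4.2 (Variable metric forward-backward method)** Let $f=f_1+f_2$, where both terms are convex, $\nabla f_1$ is $L$-Lipschitz and $f_2$ is lower semicontinuous. Let $A_k$ be self-adjoint operators with $mI\preceq A_k\preceq MI$ and $m>L/2$. Define $x_{k+1}$ by
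$$0\in\partial f_2(x_{k+1})+\nabla f_1(x_k)+A_k(x_{k+1}-x_k).$$
This is a descent sequence with $z_k=(x_k,x_k)$, $a_k=m-L/2$, $c_k=1/(L+M)$ and $b_k=\varepsilon_k=0$.

### 4.1 Convergence results

For a descent sequence, put
$$e_k=2\ell_k+\sum_{j\ge k}\varepsilon_j\ \text{ if }\beta=0,\qquad e_k=\sum_{j\ge k}\varepsilon_j\ \text{ if }\beta>0.$$
Given $\bar z\in S_H$, we call $R\in\,]0,\infty[$ *admissible at $k$* if
$$R\ge\|z_k-\bar z\|+\gamma e_k\qquad\text{and}\qquad\int_0^{H(z_k)}\mu_{H,n}(t;\bar z,R)\,\frac{dt}t\le R.$$
Under $(D_n)$, every sufficiently large $R$ is admissible, by Proposition 3.1.

**Theorem 4.3** *Let $X$ be a Banach space, and let $f:X\to[0,+\infty]$ be lower semicontinuous and convex with $\min f=0$. Assume $(D_n)$ for some $n$. Then every descent sequence has finite length and converges in norm to a point $x_\infty$. If $\sum_kc_k=\infty$, then $x_\infty\in S$.*

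*There is a constant $C$, depending only on $n,\alpha,\beta,\gamma$, such that $\sum_{j>k}\ell_j\le CR$ for every $k\ge1$ and every $R$ admissible at $k$. In particular,*
$$\|x_k-x_\infty\|\le\sum_{j>k}\ell_j\le C\Big(d(z_k,S_H)+\int_0^{H(z_k)}\frac{\mu_{H,n}(t)}t\,dt+\gamma e_k\Big).\tag{12}$$

**Proof.** Define $q_j$ as in Theorem 3.6, with $F=H$, and put $\Delta_j=\ell_{j+1}+\ell_j$. By $(H_1)$, $(H_2)$ and $(H_4)$,
$$\alpha\ell_{j+1}^2+\beta\ell_j^2\le c_j\big(H(z_j)-H(z_{j+1})\big)=c_j\|w_j\|q_j\le q_j(\Delta_j+\varepsilon_j).$$

Suppose first that $\beta=0$. The arithmetic-geometric mean inequality gives $\ell_{j+1}\le q_j/\alpha+(\Delta_j+\varepsilon_j)/4$, that is,
$$\Delta_j\le2(\ell_j-\ell_{j+1})+\varepsilon_j+\frac4\alpha q_j.$$
If $\beta>0$, then $\min(\alpha,\beta)\Delta_j^2\le2q_j(\Delta_j+\varepsilon_j)$. Since $\Delta_j^2\ge(\Delta_j-\varepsilon_j)(\Delta_j+\varepsilon_j)$, we get
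$$\Delta_j\le\varepsilon_j+\frac{2}{\min(\alpha,\beta)}\,q_j.$$
In both cases there is $\kappa_0=\kappa_0(\alpha,\beta)$ such that
$$\sum_{j=k}^{m-1}\Delta_j\le e_k+\kappa_0\sum_{j=k}^{m-1}q_j\qquad(m>k).\tag{13}$$

Apply $(H_3)$ at the indices $j$ and $j+1$, with $x=x_j$. This gives $\|z_{j+1}-z_j\|\le\gamma\Delta_j$. So $(z_j)_{j\ge k}$ satisfies (9) with $e=\gamma e_k$ and $\kappa=\gamma\kappa_0$. For $R$ admissible at $k$, Theorem 3.6 and (13) give
$$\sum_{j\ge k}\Delta_j\le\frac{C_0}{\gamma}R,\qquad\sup_{j\ge k}\|z_j-\bar z\|\le C_0R.\tag{14}$$
This proves the length bound, and convergence follows by completeness. Any $R$ larger than the bracket in (12) is admissible for a suitable $\bar z$, which proves (12).

By $(H_2)$, (14) and the inequality $H(z_j)\le\|w_j\|\,\|z_j-\bar z\|$,
$$\sum_{j\ge k}c_j\|w_j\|\le\frac{C_0+1}{\gamma}R,\qquad\sum_{j\ge k}c_jH(z_j)\le\frac{C_0(C_0+1)}{\gamma}R^2.\tag{15}$$
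If $\sum c_j=\infty$, the nonincreasing sequence $H(z_j)$ therefore tends to $0$. By $(H_3)$, $z_j\to(x_\infty,x_\infty)$. Lower semicontinuity then gives $f(x_\infty)=0$. ⊠

**Corollary 4.4** *Let $X$ be a Hilbert space, and let $f=f_1+f_2$ with $f_1,f_2$ convex and lower semicontinuous. Suppose that $f$ has a minimizer $\bar x$, that $f_1$ is $\mathcal C^2$ near $\bar x$, and that $\nabla^2f_1(\bar x)$ is a Fredholm operator. Then every descent sequence of $f$ has finite length. It converges in norm to a minimizer if $\sum c_k=\infty$.*

**Proof.** Subtracting a constant, we may assume $\min f=0$. The Hessian at $\bar x$ is coercive on the orthogonal complement $Y$ of its finite-dimensional kernel. By continuity, $\nabla^2f_1(x)$ is uniformly coercive on $Y$ for $x$ near $\bar x$. Apply Proposition 3.2(3) with $p=2$, and then Theorem 4.3. ⊠

For example, this covers every solvable problem $\min\frac12\|Ax-b\|^2+f_2(x)$ in which the bounded operator $A$ has closed range and finite-dimensional kernel. The lower semicontinuous convex term $f_2$ is arbitrary.

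### 4.2 Complexity

**Corollary 4.5** *Under the assumptions of Theorem 4.3, the following hold.*

1. *One has $\sum_kc_k\|w_k\|<\infty$. If $\sum c_k=\infty$, then $H(z_k)=o\big(1/\sum_{j\le k}c_j\big)$.*
2. *Suppose that $\beta>0$, that all $\varepsilon_k$ vanish, and that $\mu_{f,n}(t)\le\sigma\sqrt t$ for all $t>0$. The last condition holds with $\sigma=0$ when $\dim X<n$. Then*
$$\|x_k-x_\infty\|\le C'\mu_H(H(z_k)),\qquad C'=C'(n,\sigma,\alpha,\beta,\gamma).$$

**Proof.** 1. The first claim is in (15). For $m\ge k$, we have $H(z_m)\sum_{j=k}^mc_j\le\sum_{j\ge k}c_jH(z_j)$. Since $H(z_m)\to0$, the second claim follows by letting $m\to\infty$ and then $k\to\infty$.

2. By Proposition 3.1(3), the integral in (12) is at most $6\max(\sigma,\sqrt2)\sqrt{H(z_k)}$. Testing with $(\bar x,\bar x+h)$, where $\bar x\in S$ and $\|h\|=\sqrt{2t}$, shows that $\mu_H(t)\ge\sqrt t$. Finally, $d(z_k,S_H)\le\mu_H(H(z_k))$. ⊠

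The first item strengthens the summability of $c_k\|\nabla H(z_k)\|^2$ asserted in [5, Theorem 4.11] for $\inf c_k>0$. We make no claim about the comparison with a one-dimensional proximal sequence stated there.

### 4.3 Optimality of the growth condition

Both constructions below use the following criterion.

**Lemma 4.6** *Let $x_k^*\in\partial f(x_k)$, and let $\vartheta_k,s_k>0$ satisfy, for $k\ge0$,*
$$\vartheta_{k+1}\ge\tfrac12\vartheta_k,\qquad\tfrac14\vartheta_k\le\|x_{k+1}-x_k\|\le3\vartheta_k,$$
$$f(x_k)-f(x_{k+1})\ge\tfrac12s_k\vartheta_k,\qquad\|x^*_k\|\le3s_k.$$
*Then $(x_k)$ is a descent sequence with $z_k=(x_k,x_k)$, $\gamma=\sqrt2$, $\varepsilon_k=0$, $c_k=\vartheta_k/(12s_k)$ and $\alpha=\beta=1/1080$.*

**Proof.** We have $\ell_{k+1}^2+\ell_k^2\le45\vartheta_k^2$. Take $w_k=(x_k^*,0)$ and $a_k=b_k=s_k/(90\vartheta_k)$. ⊠

Let $g:X\to[0,+\infty]$. A *majorant* of $g$ is a lower semicontinuous convex function $f$ on $\mathbb R^2\times X$ such that $\min f=0$ and $f(\xi,y)\ge g(y)$ for all $(\xi,y)$.

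**Theorem 4.7** *Let $g:X\to[0,+\infty]$ be lower semicontinuous, convex and even, with $g(0)=0$. The following assertions are equivalent.*

*(a) The function $g$ satisfies $(D_n)$ for some $n$.*

*(b) Every descent sequence of every majorant of $g$ has finite length.*

*(c) For every majorant of $g$, every bounded descent sequence with $\varepsilon_k\equiv0$, $\beta>0$ and $\inf c_k>0$ converges weakly.*

*If $g$ is inf-compact, one may restrict (c) to inf-compact majorants. If $X$ is a Hilbert space and $g$ has a Lipschitz gradient, one may restrict (c) to majorants with a Lipschitz gradient.*

**Proof.** (a)⇒(b). Let $(\bar\xi,\bar y)$ minimize a majorant $f$. Then $g(\bar y)=0$. Every $(n+2)$-ball in $\mathbb R^2\times X$ contains an $n$-ball of the same radius parallel to $\{0\}\times X$. So $\mu_{f,n+2}(t;(\bar\xi,\bar y),R)\le\mu_{g,n}(t;\bar y,R)$. Thus $f$ satisfies $(D_{n+2})$, and Theorem 4.3 applies.

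The implication (b)⇒(c) is clear. We now assume that (a) fails and contradict (c).

*Step 1. Choice of scales.* Let $m_n(t)=\frac12\mu_{g,n}(t;0,1)\le\frac12$. By Proposition 3.1, $\sum_jm_n(4^{-j})=\infty$ for every $n$. In particular, $m_n(t)>0$ for $t>0$. Call $j$ *$n$-good* if
$$m_n(4^{-j})\ge2^{-j}\qquad\text{and}\qquad m_n(4^{-j-1})\ge\tfrac12m_n(4^{-j}).$$
The other indices contribute a finite amount to the series, because $m_n$ is monotone.

The slope $4^{-j}/m_n(4^{-j})$ is nonincreasing in $j$. At a good index it is at most $2^{-j}\le m_n(4^{-j})$, and it is at least halved on passing to $j+1$.

For $n=2,4,8,\dots$ in turn, select finitely many $n$-good indices, larger than all those selected before, whose values $m_n(4^{-j})$ have a sum in $[1,2]$. Start far enough out that the first new slope is at most half the last previous one. List the selected dimensions, values and slopes as $n_k$, $\theta_k$ and $s_k$, for $k\ge0$. Then $n_k\ge2$ is nondecreasing, $\theta_k\le\frac12$ is nonincreasing, and
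$$s_{k+1}\le\tfrac12s_k,\qquad s_k\le\theta_k,\qquad\sum_k\theta_k=\infty,\qquad\sum_k\frac{\theta_k}{n_k}\le2.$$
The set $[g\le s_k\theta_k]$ contains an $n_k$-ball of radius $\theta_k$. Since $g$ is even and convex, this ball may be centred at $0$.

Put $\vartheta_0=\theta_0$, $\vartheta_k=\max(\theta_k,\vartheta_{k-1}/2)$ and $\zeta_k=\vartheta_k-\theta_k$. The sequence $\vartheta_k$ is nonincreasing. If $\zeta_k>0$, then $\zeta_k\le\vartheta_{k-1}/2=\vartheta_{k-1}-\vartheta_k$. Hence $\sum_k\zeta_k\le\frac12$.

*Step 2. The sequence.* Choose inductively $y_k$ in the $k$-th ball and $y_k^*\in X^*$ such that
$$\|y_k\|=\theta_k=\langle y_k^*,y_k\rangle,\qquad\|y_k^*\|=1,\qquad\langle y_i^*,y_k\rangle=0\ \text{ for }k-n_k<i<k.$$
This is possible because at most $n_k-1$ linear conditions are imposed on $y_k$. Define
$$\sigma_k=\sin\Big(\sum_{i<k}\theta_i\Big),\qquad\tau_k=\sum_{i\ge k}\Big(\frac{\theta_i}{n_i}+\zeta_i\Big)\le\frac52,\qquad x_k=(\sigma_k,\tau_k,y_k).$$
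The sequence $(x_k)$ is bounded. The sums $\sum_{i<k}\theta_i$ tend to infinity with increments at most $\frac12$, so $(\sigma_k)$ has no limit. Hence $(x_k)$ does not converge weakly.

Since $\langle y_k^*,y_k-y_{k+1}\rangle=\theta_k$ and $\zeta_k\le\tau_k-\tau_{k+1}\le\vartheta_k$, we have
$$\tfrac12\vartheta_k\le\|x_{k+1}-x_k\|\le\sqrt6\,\vartheta_k.\tag{16}$$

*Step 3. The function.* Let
$$A_i(\sigma,\tau,y)=s_i\big(\tau-\tau_i+\zeta_i+\langle y_i^*,y\rangle\big),$$
$$f(\sigma,\tau,y)=\max\Big\{g(y),\ \sup_iA_i(\sigma,\tau,y),\ |\sigma|+|\tau|-4\Big\}.$$
Since $A_i(0)\le0$, the function $f$ is a majorant of $g$. It is inf-compact if $g$ is. We claim that
$$f(x_k)=A_k(x_k)=s_k\vartheta_k.\tag{17}$$
The second equality is immediate. Also $g(y_k)\le s_k\theta_k$ and $|\sigma_k|+\tau_k<4$. It remains to bound $A_i(x_k)$ for $i\neq k$.

For $i<k$, we have $\tau_k-\tau_i+\zeta_i\le-\sum_{l=i}^{k-1}\theta_l/n_l$. If $i>k-n_k$, then $\langle y_i^*,y_k\rangle=0$. Otherwise the last sum has at least $n_k$ terms, each at least $\theta_k/n_k$, so it is at least $\theta_k\ge\langle y_i^*,y_k\rangle$. In both cases $A_i(x_k)\le0$.

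For $i=k+m$ with $m\ge1$,
$$\frac{A_i(x_k)}{s_i}\le\theta_k+\zeta_k+\sum_{l=k}^{i-1}\frac{\theta_l}{n_l}+\sum_{l=k+1}^{i}\zeta_l\le(m+1)\vartheta_k.$$
So $A_i(x_k)\le2^{-m}(m+1)s_k\vartheta_k\le s_k\vartheta_k$. This proves (17).

By (17), $x_k^*=s_k(0,1,y_k^*)$ belongs to $\partial f(x_k)$, and $f(x_k)-f(x_{k+1})\ge\frac12s_k\vartheta_k$. Also $\|x_k^*\|=\sqrt2s_k$. Together with (16), Lemma 4.6 shows that $(x_k)$ is a descent sequence with $\varepsilon_k=0$, $\beta>0$ and $c_k\ge1/12$. This contradicts (c).

*Step 4. Smoothing.* Suppose that $X$ is a Hilbert space and that $\nabla g$ is $L$-Lipschitz. With $\lambda=1/20$, consider the Moreau envelope
$$f_\lambda(x)=\min_u\Big\{f(u)+\frac{\|x-u\|^2}{2\lambda}\Big\},$$
which has a Lipschitz gradient. At $x'_k=x_k+\lambda x_k^*$, we have $\nabla f_\lambda(x'_k)=x_k^*$ and $f_\lambda(x'_k)=f(x_k)+\lambda s_k^2$. The step lengths in (16) change by at most $\frac32\sqrt2\lambda s_k\le\vartheta_k/8$. So Lemma 4.6 applies to $f_\lambda$ and $(x_k')$. The first coordinate of $x_k'$ is still $\sigma_k$.

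Since $\|\nabla g\|^2\le2Lg$, the function $\sqrt g$ is $\sqrt{L/2}$-Lipschitz. By the Cauchy-Schwarz inequality,
$$g(y)\le(1+\lambda L)\Big(g(y')+\frac{\|y-y'\|^2}{2\lambda}\Big)\qquad\text{for all }y,y'.$$
Hence $(1+\lambda L)f_\lambda$ is a majorant of $g$. This positive factor only rescales $a_k$, $b_k$ and $c_k$, and leaves $\alpha$ and $\beta$ unchanged. ⊠

In particular, inf-compactness alone does not give convergence: take for $g$ the indicator function of any infinite-dimensional symmetric compact convex set.

Theorem 4.7 characterizes growth bounds, not individual functions. A radial convex function on $\ell^2$ with a unique minimizer satisfies the KL inequality however flat it is, and it may fail every $(D_n)$.

**Example 4.8 (The constant must depend on $n$)** Let $p\ge3$ be an integer and $0<\theta\le1/p$. Let $X=\mathbb R\times\mathbb R^p$, let $u_0,\dots,u_{p-1}$ be the canonical basis of $\mathbb R^p$, and let $S=[-1,1]\times\{0\}$. Put $\vartheta_k=2^{-k/p}\theta$ for $k<p$, and $\vartheta_{k+1}=\vartheta_k/2$ for $k\ge p-1$. Define
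$$f(\sigma,y)=d((\sigma,y),S)^p+p\sum_{i<p}\vartheta_i^{p-2}\langle u_i,y\rangle^2,$$
$$x_k=(k'\theta,\ \vartheta_ku_{k'}),\qquad k'=\min(k,p-1).$$
The function $f$ is convex, $\mathcal C^1$ and inf-compact. Direct computation gives
$$f(x_{k+1})\le\tfrac12f(x_k),\qquad\|\nabla f(x_k)\|\le\frac{3f(x_k)}{\vartheta_k},\qquad\tfrac12\vartheta_k\le\|x_{k+1}-x_k\|\le\sqrt6\,\vartheta_k.$$
So Lemma 4.6 applies with $s_k=f(x_k)/\vartheta_k$. Since $f(x_k)\le(p+1)\theta^{p-2}\vartheta_k^2$, we also have $\inf c_k>0$.

We have $f\ge d(\cdot,S)^p$, with equality on the first axis. Therefore
$$\mu_H(t)=\max\Big\{\sqrt{s^2+(s+h)^2}:\ s,h\ge0,\ s^p+h^2/2\le t\Big\}.$$
This function is semialgebraic, so it is convex or concave near $0$. It tends to $0$ and dominates $t^{1/p}$, so it is concave on some interval $]0,r[$, with $r$ depending only on $p$.

For small $\theta$, all the hypotheses of [5, Theorem 4.8] thus hold, and $\mu_H(H(z_1))\le4\theta$. However, $\|x_1-x_\infty\|\ge(p-2)\theta$. Since $\alpha=\beta=1/1080$ for every $p$, estimate (1) fails for large $p$.

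### 4.4 Conclusion

The conditioners $\mu_{f,n}$ describe exactly which even convex growth bounds force abstract descent sequences to converge, when two free real variables are allowed. They give norm convergence and finite length in infinite dimension for functions that satisfy no KL inequality. Our constants are computable but very large, and we have not tried to optimize them. We also leave open whether a weaker condition suffices for particular algorithms, such as the heavy ball method with constant parameters.
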